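# The Price of Linearity in Inner Product Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessa et al. (PODS 2023) and Daliri et al. (2023) showed that coordinated weighted sampling estimates the inner product of two vectors with an error that shrinks with the overlap of their supports. Standard linear sketches like CountSketch lack this property. We ask whether *any* linear sketch can have it, and we determine the cost up to a constant factor. For vectors of length $n\ge\epsilon^{-3}$, matching the guarantee of $O(\epsilon^{-2})$ samples takes
$$\Theta\big(\min\{\epsilon^{-4},\ \epsilon^{-2}\log(1/\epsilon)\log n\}\big)$$
linear measurements. So sampling beats every linear sketch, and in high dimension it does so quadratically. We also obtain the tight bound at each fixed level of overlap. The upper bound comes from a new sketch whose estimator chooses a sampling rate for each entry by a stopping rule. The lower bound allows arbitrary estimators, and it holds even if one vector is binary and known in full.

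## 1 Introduction

We consider the problem of estimating $\langle a,b\rangle$ from short sketches of two non-zero vectors $a,b\in\mathbb R^n$. The sketches are computed separately, using a shared random seed. In applications like join size estimation and dataset search, few indices are non-zero in both vectors. Let $\mathcal I=\{i:a_i\ne0\text{ and }b_i\ne0\}$, let $a_{\mathcal I}$ be $a$ with the entries outside $\mathcal I$ set to zero, and let $\|\cdot\|$ be the Euclidean norm. We define the *overlap* as
$$\omega=\omega(a,b)=\max\left(\frac{\|a_{\mathcal I}\|^2}{\|a\|^2},\ \frac{\|b_{\mathcal I}\|^2}{\|b\|^2}\right).$$

Our question is how much a *linear* sketch can gain from small overlap. A linear sketch with $r$ rows consists of a random matrix $\Pi\in\mathbb R^{r\times n}$, generated from the seed, and an estimator. The estimator may be any measurable function of the seed, $\Pi a$ and $\Pi b$. Linearity matters because it lets a sketch be maintained under insertions and deletions, and summed across machines.

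### 1.1 Prior Work

**Standard Linear Sketches.** With $O(\epsilon^{-2})$ rows, the AMS sketch [1] and CountSketch [7] return an estimate $W$ that satisfies, with probability $2/3$,
$$|W-\langle a,b\rangle|\le\epsilon\,\|a\|\|b\|.\tag{1}$$

**Gaining from Small Overlap.** Bessa et al. [4] used Weighted MinHash to improve (1) to
$$|W-\langle a,b\rangle|\le\epsilon\sqrt{\omega(a,b)}\,\|a\|\|b\|,\tag{2}$$
still with sketches of size $O(\epsilon^{-2})$. Daliri, Freire, Musco, Santos and Zhang [10] obtained (2) from Threshold and Priority Sampling, which are simpler and faster. These sketches are dimension-free. Their estimator only tests indices for equality, so each stored index can be replaced by a hash of $O(\log(1/\epsilon))$ bits.

**Limitations of the Comparison.** Both papers compare sampling with particular linear sketches and their usual estimators. They leave open that a better matrix, or a non-linear estimator, could achieve (2) with $O(\epsilon^{-2})$ rows. Such a sketch would be useful, because Threshold and Priority Sampling do not directly support updates to entries.

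A footnote in [10] proposes streaming $\ell_2$ sampling as a way to handle updates, and leaves the details to future work. The closest tool is due to Cohen, Pagh and Woodruff [8]. It collects $m$ such samples in $O(m\log^2n)$ words using two passes, and its one-pass version returns an approximate sample with noisy values. We know of no earlier lower bound that separates linear sketches from sampling for guarantee (2).

### 1.2 Our Contributions

**Methods and Theory.** Call a sketch *$(\epsilon,\alpha)$-accurate* if, for each pair with $\omega(a,b)\le\alpha$, its error is at most $\epsilon\sqrt\alpha\|a\|\|b\|$ with probability at least $2/3$. Sampling achieves this with size $O(\epsilon^{-2})$ for every $\alpha$. The interesting range is $\alpha\gg\epsilon^2$: since $|\langle a,b\rangle|\le\omega\|a\|\|b\|$, the estimate $0$ suffices when $\alpha\le\epsilon^2$.

We prove that, for $\epsilon\le\sqrt\alpha/2000$ and $n\ge\epsilon^{-2}$, the smallest $(\epsilon,\alpha)$-accurate linear sketch has $\Theta(\Phi(n,\epsilon,\alpha))$ rows, where
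$$\Phi(n,\epsilon,\alpha)=\min\left\{n,\ \ \frac1{\alpha\epsilon^2},\ \ \frac t{\epsilon^2}\log_2\Big(2+\frac{\epsilon^2n}t\Big)\right\},\qquad t=\ln\frac e\alpha.\tag{3}$$
The first two terms come from storing the vector and from CountSketch. The third requires a new sketch. Achieving (2) for all pairs takes $\Theta(\Phi(n,\epsilon,\epsilon^2))$ rows. Throughout, hidden constants are absolute. We will use that changing an argument of $\Phi$ by a constant factor changes $\Phi$ by at most a constant factor.

| Method | Linear? | Size for $(\epsilon,\alpha)$-accuracy | Size for guarantee (2) |
|---|---|---|---|
| Sampling [4, 10] | no | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| CountSketch [7] | yes | $O(\epsilon^{-2}/\alpha)$ | $O(\epsilon^{-4})$, with the rounding step of Corollary 2 |
| **Best linear sketch (this paper)** | yes | $\Theta(\epsilon^{-2}\min\{\frac1\alpha,\ \log\frac e\alpha\log n\})$ | $\Theta(\epsilon^{-2}\min\{\epsilon^{-2},\ \log\frac1\epsilon\log n\})$ |

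*Table 1: Sketch sizes for $n\ge\epsilon^{-3}$.*

Table 1 has two consequences. First, CountSketch is optimal among linear sketches, up to a constant factor, whenever $\alpha\ge1/(\log n\log\log n)$. A linear sketch can exploit only overlaps smaller than that. Second, a linear sketch whose size does not depend on $n$ needs $\Omega(\epsilon^{-4})$ rows to match $O(\epsilon^{-2})$ samples.

**Our Approach.** A linear map cannot sample entries according to their magnitude. Our sketch instead subsamples at every rate $2^{-k}$, following Indyk and Woodruff [14]. For each entry, the estimator uses the first rate at which the entry looks large in both vectors. This test is noisy. However, the chosen rate is a stopping time, so the noise causes no bias. We can therefore use a cheap test, and identify entries only by short fingerprints.

The lower bound shows that both costs of this design are unavoidable. We plant spikes of an unknown height among Gaussian noise. Unless the sketch is as large as CountSketch, a column of $\Pi$ is useful only if it observes a spike with squared signal-to-noise ratio $\Omega(t)$. Leverage scores limit the supply of such columns, and that supply must be divided among about $\log n$ possible heights.

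**Summary and Paper Roadmap.**

- Section 2 gives a linear sketch with $O(\Phi)$ rows.
- Section 3 proves that $\Omega(\Phi)$ rows are necessary, even when $b$ is binary and known to the estimator.
- Section 4 extends the lower bound to non-negative vectors. Appendix A shows that also storing the exact norm does not help.

## 2 Stopped Sampling

For unit vectors, Threshold Sampling with parameter $m$ keeps index $i$ in both sketches with probability $\min(1,ma_i^2,mb_i^2)$. Our method, *Stopped Sampling*, reaches roughly the same rate, but chooses it at estimation time. As in [10], we assume access to fully random hash functions.

**Sketching.** We use two kinds of random matrices. A *CountSketch matrix* $C\in\mathbb R^{w\times U}$ has independent columns, each with one random sign in a uniformly random row. The off-diagonal entries of $C^\top C$, indexed by unordered pairs, are uncorrelated with mean $0$ and variance $1/w$. So for fixed $x,y$,
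$$\mathbb E\langle x,C^\top Cy\rangle=\langle x,y\rangle,\qquad \operatorname{Var}\langle x,C^\top Cy\rangle\le\frac2w\|x\|^2\|y\|^2,\qquad \mathbb E(C^\top Cy)_u^2\le y_u^2+\frac{\|y\|^2}w.\tag{4}$$

Given a *fingerprint* map $f:[n]\to[U]$, a *folding matrix* $G\in\mathbb R^{U\times n}$ has one non-zero entry in each column $i$, in row $f(i)$. These entries are independent standard Gaussians in a *Gaussian* folding matrix, and independent random signs in a *sign* folding matrix.

> **Algorithm 1: Stopped Sampling**
>
> **Input:** Vector $a$, shared seed, positive integers $m,L$, and $\alpha\in(0,1]$.
>
> 1. Set $U=\lceil mL/\alpha\rceil$, $w=3200m$ and $T=8+\lceil2\log_2(L/\alpha)\rceil$.
> 2. Draw uniformly random $h:[n]\to[0,1]$ and $f:[n]\to[U]$. Let $S_k=\{i:h(i)\le2^{-k}\}$ and $a^{(k)}=2^{k/2}a_{S_k}$.
> 3. For $0\le k<L$ and $1\le j\le T$, store the *test table* $C_{k,j}G_{k,j}a^{(k)}$, where $G_{k,j}$ is a Gaussian folding matrix.
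> 4. For $0\le k<L$, store the *value tables* $C_kG_ka^{(k)}$ and $C'_kG_ka^{(k)}$, where $G_k$ is a sign folding matrix.
> 5. Store $a_i$ for all $i\in S_L$.
> 6. Store an AMS sketch with $O(1)$ rows. It gives a number $\nu_a$ that lies in $[\|a\|^2,2\|a\|^2]$ with probability $0.99$.

Here $C_{k,j}$, $C_k$ and $C'_k$ are CountSketch matrices. Given $f$, all the matrices are independent of each other and of $h$. The AMS sketch is independent of everything else. Each stored number is a linear function of $a$.

**Estimation.** The test tables select a level for each fingerprint, and the value tables are read at that level.

> **Algorithm 2: Estimator**
>
> **Input:** Sketches of $a$ and $b$ with the same seed and parameters.
>
> 1. *Flag* $u\in[U]$ for $a$ at level $k<L$ if $(C_{k,j}^\top C_{k,j}G_{k,j}a^{(k)})_u^2\ge\nu_a/m$ for at least half of the $j\in[T]$. Do the same for $b$.
> 2. Let $\kappa(u)$ be the first level at which $u$ is flagged for both vectors, or $L$ if there is none. Let $F_k=\{u:\kappa(u)=k\}$.
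> 3. Return
> $$W=\sum_{k<L}\sum_{u\in F_k}(C_k^\top C_kG_ka^{(k)})_u\,(C_k'^{\top}C_k'G_kb^{(k)})_u+2^L\sum_{i\in S_L:\ \kappa(f(i))=L}a_ib_i.$$

**Theoretical Guarantees.** Using Stopped Sampling when it improves on the two baselines gives the following bound.

**Theorem 1.** *For all $n$ and all $\epsilon,\alpha\in(0,1]$, there is a linear sketch with $O(\Phi(n,\epsilon,\alpha))$ rows such that, for each pair of non-zero $a,b\in\mathbb R^n$, with probability at least $0.9$,*
$$|W-\langle a,b\rangle|\le\epsilon\sqrt{\max(\omega,\alpha)}\,\|a\|\|b\|.$$

Rounding small estimates to zero removes the floor $\alpha$.

**Corollary 2.** *There is a linear sketch with $O(\Phi(n,\epsilon,\epsilon^2))$ rows that satisfies (2) for each pair with probability at least $2/3$.*

*Proof.* Let $\delta=\epsilon/5$ and apply Theorem 1 with accuracy $\delta$ and $\alpha=\delta^2$. Obtain $\nu_a,\nu_b$ as in Algorithm 1. Return $0$ if $|W|\le2\delta^2\sqrt{\nu_a\nu_b}$, and return $W$ otherwise. Suppose all three estimates succeed, which has probability at least $0.88$, and scale so that $\|a\|=\|b\|=1$.

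If $\omega\le\delta^2$, then $|W|\le\omega+\delta^2\le2\delta^2$. We return $0$, with error at most $\omega\le\delta\sqrt\omega$. If $\omega>\delta^2$, rounding moves $W$ by at most $4\delta^2$, so the error is at most $5\delta\sqrt\omega$. ∎

*Proof of Theorem 1.* The identity matrix has $n$ rows. By (4) and Chebyshev's inequality, CountSketch meets the guarantee with $O(1/(\alpha\epsilon^2))$ rows. Set $L=\lceil\log_2(2+\epsilon^2n/t)\rceil$. If $L>1/\alpha$, the third term of (3) is at least half the second, and we are done.

Otherwise, run Algorithm 1 with $m=\lceil c/\epsilon^2\rceil$ for a large constant $c$. Since $L\le1/\alpha$, we have $T=O(t)$, so the tables have $O(Lt/\epsilon^2)$ rows. With probability $0.99$ we have $|S_L|\le100n2^{-L}\le100t/\epsilon^2$. If this fails, we omit Line 5 and count the run as a failure. So the number of rows is as claimed.

For the error bound, scale so that $\|a\|=\|b\|=1$. With probability $0.98$, both $\nu_a$ and $\nu_b$ lie in $[1,2]$, and we condition on two such values. Define
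$$A_{k,u}=2^k\sum_{i\in S_k:\ f(i)=u}a_i^2,\qquad A_k=\sum_uA_{k,u},$$
and define $B_{k,u}$ and $B_k$ from $b$ in the same way. The sequences $(A_k)$ and $(B_k)$ are non-negative martingales with mean $1$. By Doob's maximal inequality, the event
$$\mathcal E=\{A_k\le100\text{ and }B_k\le100\text{ for all }k\}$$
has probability at least $0.98$. It depends only on $h$. We will show that
$$\mathbb E\big[(W-\langle a,b\rangle)^2\,\mathbf 1_{\mathcal E}\big]=O\Big(\frac{\omega+\alpha}m\Big).\tag{5}$$
For large enough $c$, Markov's inequality then adds failure probability at most $0.05$, for a total of $0.1$.

*Step 1: The flags.* Condition on $h$ and $f$. We claim that
$$\Pr[u\text{ is not flagged for }a\text{ at level }k]\le\Big(\frac{32}{mA_{k,u}}\Big)^2,\tag{6}$$
$$\Pr[u\text{ is flagged for }a\text{ at level }k]\le2^{-T}\quad\text{if }\mathcal E\text{ holds and }A_{k,u}\le\frac1{32m}.\tag{7}$$
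The same bounds hold for $b$.

The $T$ readings $x_j=(C_{k,j}^\top C_{k,j}G_{k,j}a^{(k)})_u$ are independent. Given $C_{k,j}$, the reading $x_j$ is a centered Gaussian with variance at least $A_{k,u}$. Hence $\Pr[x_j^2<2/m]\le p$, where $p=\sqrt{2/(mA_{k,u})}$. Claim (6) is trivial unless $16p^2\le1$. In that case, a union bound over subsets of $[T]$ gives probability at most $2^Tp^{T/2}=(16p^2)^{T/4}\le(16p^2)^2$.

Under the hypothesis of (7), equation (4) gives $\mathbb Ex_j^2\le A_{k,u}+A_k/w\le1/(16m)$. So $\Pr[x_j^2\ge1/m]\le1/16$, and the same union bound gives $2^T16^{-T/2}=2^{-T}$.

*Step 2: The sampling error.* Let $\kappa_i=\kappa(f(i))$, and define
$$R_i=2^{\kappa_i}\,\mathbf 1[i\in S_{\kappa_i}],\qquad W^*=\sum_iR_ia_ib_i.$$
This is the estimate we would get by reading the sampled entries exactly. With $\zeta_{i,k}=2\cdot\mathbf 1[i\in S_{k+1}]-1$, telescoping gives
$$R_i-1=\sum_{k<L}2^k\,\mathbf 1[i\in S_k,\ \kappa_i>k]\,\zeta_{i,k}.$$
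The indicators at level $k$ are determined by $f$, the sets $S_0,\dots,S_k$, and the test matrices of levels at most $k$. Given this information, the $\zeta_{i,k}$ with $i\in S_k$ are independent uniform signs. So the summands, over all pairs $(i,k)$, have mean zero and are uncorrelated. It follows that $\mathbb ER_i=1$ and that the $R_i$ are uncorrelated.

For $i\in\mathcal I$, put $c_i=64/(m\min(a_i^2,b_i^2))$. If $i\in S_k$, then $A_{k,f(i)}\ge2^ka_i^2$ and $B_{k,f(i)}\ge2^kb_i^2$. Applying (6) to both vectors,
$$\operatorname{Var}R_i=\sum_{k<L}4^k\Pr[i\in S_k,\ \kappa_i>k]\le\sum_{k\ge0}2^k\min(1,c_i^24^{-k})\le4c_i.$$
The last step splits the sum at $2^k=c_i$ into two geometric series. Therefore
$$\mathbb E(W^*-\langle a,b\rangle)^2\le\frac{256}m\sum_{i\in\mathcal I}\max(a_i^2,b_i^2)\le\frac{512\,\omega}m.\tag{8}$$

*Step 3: Little is read from the value tables.* Define
$$P_a=\sum_{k<L}\sum_{u\in F_k}A_{k,u}=\sum_ia_i^2R_i\,\mathbf 1[\kappa_i<L],\qquad Q=\sum_{k<L}|F_k|,$$
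and define $P_b$ likewise. Since $\mathbb ER_i=1$, the indices in $\mathcal I$ contribute at most $\omega$ to $\mathbb EP_a$.

Now suppose $b_i=0$. Then $\mathbb E[B_{k,f(i)}\mid i\in S_k]=1/U$. By Markov's inequality and (7),
$$\mathbb E\big[R_i\mathbf 1[\kappa_i<L]\,\mathbf 1_{\mathcal E}\big]\le\sum_{k<L}\Pr\big[\mathcal E,\ f(i)\text{ is flagged for }b\text{ at level }k\ \big|\ i\in S_k\big]\le L\Big(\frac{32m}U+2^{-T}\Big)\le33\alpha.$$
Thus $\mathbb E[P_a\mathbf 1_{\mathcal E}]\le\omega+33\alpha$, and the same holds for $P_b$.

At most $32mP_a$ of the pairs $(k,u)$ counted by $Q$ have $A_{k,u}>1/(32m)$. By (7), the other pairs contribute at most $LU2^{-T}\le2m\alpha$ to $\mathbb E[Q\mathbf 1_{\mathcal E}]$. In summary,
$$\mathbb E\big[(P_a+P_b+Q/m)\,\mathbf 1_{\mathcal E}\big]=O(\omega+\alpha).\tag{9}$$

*Step 4: The reading error.* Condition on everything except the matrices of the value tables, and suppose $\mathcal E$ holds. Fix $k<L$ and write
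$$F=F_k,\quad y=G_ka^{(k)},\quad z=G_kb^{(k)},\quad \hat y=C_k^\top C_ky,\quad \hat z=C_k'^\top C_k'z.$$
The contribution of level $k$ to $W-W^*$ is
$$\langle\hat y-y,\hat z_F\rangle+\langle y_F,\hat z-z\rangle+\big(\langle y_F,z_F\rangle-\mathbb E\langle y_F,z_F\rangle\big).$$
Each term has mean zero. The fourth moment bound for sums of random signs, together with Cauchy–Schwarz, gives $\mathbb E[y_u^2z_v^2]\le3A_{k,u}B_{k,v}$ for all $u,v$. By (4), the first two terms therefore have second moments at most
$$\frac{6A_k}w\Big(\sum_{u\in F}B_{k,u}+\frac{|F|B_k}w\Big)\qquad\text{and}\qquad\frac{6B_k}w\sum_{u\in F}A_{k,u}.$$

The third term is a combination of products of two distinct signs. Its second moment is at most $2Z_k$, where
$$Z_k=4^k\sum_{i\ne j\in S_k:\ f(i)=f(j)}a_i^2b_j^2.$$

The levels are conditionally independent, and level $L$ contributes no error. So the conditional second moment of $W-W^*$ is
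$$O\Big(\frac{P_a+P_b}m+\frac Q{m^2}+\sum_{k<L}Z_k\Big).$$
Unconditionally, $\sum_{k<L}\mathbb EZ_k\le L/U\le\alpha/m$. Combining this with (8) and (9) proves (5). ∎

**Implementation.** An index lies in at most two of the sets $S_k$ in expectation. So an update to one entry changes $O(t)$ counters in expectation. Estimation takes $O(LUT)$ operations, plus a scan of the entries stored in Line 5.

If both vectors have at most $N$ non-zeros, then $n$ can be replaced by $N$ in Theorem 1 and Corollary 2. The dimension enters the proof only where a vector is stored explicitly, and a Vandermonde matrix with $2d$ rows determines every vector with at most $d$ non-zeros. The lower bounds below also carry over, by restricting to $N$ coordinates.

## 3 A Lower Bound for Every Linear Sketch

We now show that Theorem 1 is optimal. The proof applies to an easier problem, in which only $a$ is sketched and the estimator must sum its entries over a given set. This is the subset-sum problem for which Priority Sampling was designed [12].

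**Hard Instance.** Set $\beta=\alpha/50$ and $\gamma=1000\epsilon/\sqrt\alpha$. We assume $\gamma\le1/2$, and note that
$$\beta\gamma=20\epsilon\sqrt\alpha,\qquad\beta\gamma^2=20000\epsilon^2.$$
Given a *scale* $s\ge1$ and a hidden value $\theta\in\{0,\gamma\}$, generate the coordinates independently as follows.

- With probability $1/2$, put $i$ in the *noise set* $S$. Set $\sigma_i=0$ and $a_i=2+\xi_i$, where $\xi_i$ is a standard Gaussian.
- Otherwise, let $\sigma_i$ be $+1$ or $-1$ with probability $1/(2s)$ each, and $0$ with the remaining probability. Set $a_i=\sqrt s\,X_i$, where $X_i$ is Poisson with mean $\beta(|\sigma_i|+\theta\sigma_i)$.
- In both cases, set $b_i=\mathbf 1[\sigma_i=1]$.

The noise carries most of the norm of $a$, but it avoids the support of $b$, so the overlap is small. Changing $\theta$ moves some spikes onto that support.

**Theoretical Analysis.** Our main lower bound is the following.

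**Theorem 3.** *Let $\alpha\in(0,1]$, $0<\epsilon\le\sqrt\alpha/2000$ and $n\ge\epsilon^{-2}$. Every $(\epsilon,\alpha)$-accurate linear sketch on $\mathbb R^n$ has $\Omega(\Phi(n,\epsilon,\alpha))$ rows. This holds even if $b\in\{0,1\}^n$ and the estimator is given $b$ itself.*

A sketch that satisfies (2) is $(\epsilon,\alpha)$-accurate for $\alpha=(2000\epsilon)^2$. Together with Corollary 2, this gives the cost of matching sampling.

**Corollary 4.** *Let $\epsilon\le1/2000$ and $n\ge\epsilon^{-2}$. The smallest linear sketch that satisfies (2) for each pair with probability $2/3$ has $\Theta(\Phi(n,\epsilon,\epsilon^2))$ rows. For $n\ge\epsilon^{-3}$, this is $\Theta(\min\{\epsilon^{-4},\ \epsilon^{-2}\log(1/\epsilon)\log n\})$.*

We use three lemmas. The first says that an accurate estimate reveals $\theta$. It allows non-Gaussian noise, which we need in Section 4.

**Lemma 5.** *Let $1\le s\le\epsilon^2n$, and let the $\xi_i$ be symmetric with $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le3$. With probability at least $0.98$, the vectors $a,b$ are non-zero, $\omega(a,b)\le\alpha$, and every $W$ within $\epsilon\sqrt\alpha\|a\|\|b\|$ of $\langle a,b\rangle$ satisfies*
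$$\left|\frac W{\beta\sqrt s\,\|b\|^2}-1-\theta\right|<\frac\gamma2.$$

*Proof.* Let $q=\|b\|^2$ and $Z=\sum_{i:b_i=1}X_i$, so that $\langle a,b\rangle=\sqrt sZ$. Note that $n\ge\epsilon^{-2}\ge4\cdot10^6$. Consider four events.

1. $q\ge n/(5s)$. The variable $q$ is binomial with mean $n/(4s)\ge10^6$. By Chebyshev's inequality, this event fails with probability below $10^{-4}$.
2. $2n\le\|a_S\|^2\le3n$. The mean is $5n/2$ and the variance is at most $43n/2$. So this fails with probability at most $86/n<10^{-4}$.
3. $\|a_{S^c}\|^2\le2\alpha n$. The mean is $\frac n2(\beta+\beta^2(1+\theta^2))\le\beta n$. So this fails with probability at most $0.01$.
4. $|Z-\beta(1+\theta)q|<\beta\gamma q/4$. Given $b$, the variable $Z$ is Poisson with mean $\beta(1+\theta)q$. On the first event $q\ge1/(5\epsilon^2)$, so this fails with probability at most $24/(\beta\gamma^2q)\le0.006$.

Suppose all four hold. Then $\|b_{\mathcal I}\|^2\le Z\le2\beta q\le\alpha\|b\|^2$ and $\|a_{\mathcal I}\|^2\le2\alpha n\le\alpha\|a\|^2$. Also $\|a\|^2\le5n\le25sq$, so
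$$\epsilon\sqrt\alpha\|a\|\|b\|\le5\epsilon\sqrt{\alpha s}\,q=\beta\gamma\sqrt s\,q/4.$$
The conclusion now follows from the fourth event. ∎

The second lemma bounds the effect of changing the rates of Poisson spikes under Gaussian noise. It uses the Gaussian identity behind Ingster's second moment method [15]. Applying that method to the whole mixture would require controlling rare configurations of many spikes. We differentiate in the rates first, so that only one spike moves at a time.

**Lemma 6.** *Let $u_1,\dots,u_d\in\mathbb R^r$, let $g\sim N(0,I_r)$, and let $X_1,\dots,X_d$ be Poisson variables, all independent. Changing the means of the $X_i$ from $\mu_i\ge0$ to $\mu_i+\delta_i\ge0$ changes the law of $g+\sum_iX_iu_i$ by at most*
$$\frac12\Big(\sum_{i,j}\delta_i\delta_j\big(e^{\langle u_i,u_j\rangle}-1\big)\Big)^{1/2}$$
*in total variation distance.*

*Proof.* Fix a measurable function $\phi$ with $|\phi|\le1/2$. For $x\in[0,1]$, let $Y_x=\sum_iX_iu_i$ with means $\mu_i+x\delta_i$, and let $\psi(x)=\mathbb E\phi(g+Y_x)$. It suffices to bound $|\psi'(x)|$. Differentiating the Poisson probabilities gives
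$$\psi'(x)=\sum_i\delta_i\,\mathbb E\big[\phi(g+u_i+Y_x)-\phi(g+Y_x)\big].$$
The density of $g+u$ relative to that of $g$ is $\Lambda_u(g)=e^{\langle g,u\rangle-\|u\|^2/2}$. Hence
$$\psi'(x)=\mathbb E\Big[\phi(g+Y_x)\sum_i\delta_i(\Lambda_{u_i}(g)-1)\Big].$$
Now apply Cauchy–Schwarz and the identity $\mathbb E[(\Lambda_u-1)(\Lambda_v-1)]=e^{\langle u,v\rangle}-1$. ∎

For a fixed matrix $\Pi$, let $\Delta(\Pi,s)$ be the total variation distance between the laws of $(S,\sigma,\Pi a)$ under $\theta=0$ and $\theta=\gamma$, with Gaussian noise. The third lemma shows that one small matrix cannot distinguish the two values at many scales.

**Lemma 7.** *Let $1\le K\le t$ and $s_0\ge K$, and let $s$ range over the $L$ scales $s_0,2s_0,\dots,2^{L-1}s_0$. For every $\Pi\in\mathbb R^{r\times n}$,*
$$\frac1L\sum_s\Delta(\Pi,s)^2\le40000\,\epsilon^2r\Big(\alpha+\frac3{KL}\Big).$$

*Proof.* Let $\pi_i$ be the $i$th column of $\Pi$, and let $\Sigma_S=\sum_{j\in S}\pi_j\pi_j^\top$ be the covariance of the sketched noise. We write $+$ for the pseudoinverse. For $i\notin S$, define
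$$\ell_i=\pi_i^\top\Sigma_S^+\pi_i$$
if $\pi_i$ lies in the range of $\Sigma_S$, and $\ell_i=\infty$ otherwise. The law of these numbers does not depend on $s$.

*A budget for the columns.* We follow the uniform sampling argument of Cohen et al. [9]. For every $i$, let $\lambda_i=\pi_i^\top\Sigma_{S\cup\{i\}}^+\pi_i$. This number is independent of whether $i\in S$, and $\sum_{i\in S}\lambda_i=\operatorname{rank}\Sigma_S\le r$. For $i\notin S$, the Sherman–Morrison formula gives $\lambda_i=\ell_i/(1+\ell_i)$, read as $1$ when $\ell_i=\infty$. Therefore
$$\mathbb E\sum_{i\notin S}\min(1,\ell_i)\le2\,\mathbb E\sum_{i\notin S}\lambda_i=2\,\mathbb E\sum_{i\in S}\lambda_i\le2r.\tag{10}$$

*One scale.* Fix $s$, and condition on $(S,\sigma)$, whose law does not depend on $\theta$. Split the complement of $S$ into the *visible* indices $V=\{i:s\ell_i>K\}$ and the *hidden* indices $H=\{i:s\ell_i\le K\}$. For $i\in H$ let $v_i=(\Sigma_S^+)^{1/2}\pi_i$, so that $\|v_i\|^2=\ell_i$. Then $\Pi a$ is distributed as
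$$2\sum_{j\in S}\pi_j+\sqrt s\sum_{i\in V}X_i\pi_i+\Sigma_S^{1/2}\Big(g+\sum_{i\in H}X_i\sqrt s\,v_i\Big),\qquad g\sim N(0,I_r).$$
The last two terms are independent. So the conditional distance between the two laws of $\Pi a$ is at most $d_V+d_H$, where $d_V$ is the distance for $(X_i)_{i\in V}$ and $d_H$ is the distance for the vector in parentheses.

Poisson laws satisfy $\mathrm{KL}(\mathrm{Poi}(\mu')\,\|\,\mathrm{Poi}(\mu))\le(\mu'-\mu)^2/\mu$. Pinsker's inequality and Lemma 6 thus give
$$d_V^2\le\frac{\beta\gamma^2}2\sum_{i\in V}\sigma_i^2,\qquad d_H^2\le\frac{\beta^2\gamma^2}4\sum_{i,j\in H}\sigma_i\sigma_j\big(e^{s\langle v_i,v_j\rangle}-1\big).$$
The sets $V,H$ and the vectors $v_i$ do not depend on $\sigma$. For $i,j\notin S$ we have $\mathbb E[\sigma_i\sigma_j\mid S]=\mathbf 1[i=j]/s$. So the off-diagonal terms vanish on average, and
$$\Delta(\Pi,s)^2\le2\,\mathbb E[d_V^2+d_H^2]\le\beta\gamma^2\,\mathbb E\Big[\sum_{i\in V}\frac1s+\frac\beta2\sum_{i\in H}\frac{e^{s\ell_i}-1}s\Big].\tag{11}$$

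*Summing over scales.* Fix $S$ and $i\notin S$. Every scale at which $i$ is visible is at least $\max(K,K/\ell_i)$. Summing a geometric series,
$$\sum_{s:\ s\ell_i>K}\frac1s\le\frac2K\min(1,\ell_i).$$

Since $s\ge K$, index $i$ can be hidden only if $\ell_i\le1$. For $0\le y\le K$ we have $e^y-1\le y+y^2e^K/K^2$. The values $s\ell_i$ that are at most $K$ sum to at most $2K$. Hence
$$\sum_{s:\ s\ell_i\le K}\frac{e^{s\ell_i}-1}s\le\Big(L+\frac{2e^K}K\Big)\min(1,\ell_i).$$

Finally, $\beta e^K\le\beta e^t=e/50<1$. So over all scales, index $i$ contributes at most $(\alpha L+3/K)\min(1,\ell_i)$ to the bracket in (11). The lemma follows from (10). ∎

*Proof of Theorem 3.* Take an $(\epsilon,\alpha)$-accurate sketch with $r$ rows and a scale $1\le s\le\epsilon^2n$. By Lemma 5, its estimate and $b$ identify $\theta$ with probability at least $2/3-0.02$, for either value of $\theta$. This test uses only $\sigma$, $\Pi a$ and the seed, and the seed is independent of the input. Therefore
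$$\mathbb E_\Pi\,\Delta(\Pi,s)\ge2\,(2/3-0.02)-1>1/4.\tag{12}$$

Apply Lemma 7 with $s_0=K=\min(t,\epsilon^2n)$ and $L=1+\lfloor\log_2(\epsilon^2n/K)\rfloor$. All of these scales lie in $[1,\epsilon^2n]$. By (12) and Jensen's inequality, $1/16\le40000\,\epsilon^2r(\alpha+3/(KL))$. That is,
$$r=\Omega\big(\epsilon^{-2}\min\{1/\alpha,\ KL\}\big).\tag{13}$$
If $K=\epsilon^2n$, then $KL/\epsilon^2=n$. Otherwise $K=t$ and $L=\Omega(\log_2(2+\epsilon^2n/t))$. In both cases $r=\Omega(\Phi(n,\epsilon,\alpha))$. ∎

## 4 Post-Join Sums of Non-Negative Data

Many database columns, such as prices and durations, are non-negative. If $a$ is such a column and $b$ indicates the keys of a second table, then $\langle a,b\rangle$ is the sum of the column after the join. This is one of the inner products used for join-correlation estimation in [10]. The instance of Section 3 has negative entries, so it does not yet cover this case.

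**Theorem 8.** *If $n\ge\epsilon^{-40}$, then Theorem 3 holds even when $a$ is required to be non-negative.*

We have not optimized the exponent. The idea is that, after sketching, nearly bounded noise looks Gaussian apart from the contribution of a few columns. We use two known facts.

- **Reweighting** [9, Lemma 1]. For $\pi_1,\dots,\pi_n\in\mathbb R^r$ and $\eta>0$, there are weights $c_j\in[0,1]$, at most $r/\eta$ of which differ from $1$, such that $c_j\pi_j\pi_j^\top\preceq\eta M$ for all $j$, where $M=\sum_jc_j\pi_j\pi_j^\top$.
- **Matrix Chernoff** [20]. Let $Y_j$ be independent random matrices of dimension at most $r$, with $0\preceq Y_j\preceq\eta I$ and $\sum_j\mathbb EY_j=I/2$. Then $\sum_jY_j\succeq I/4$ except with probability at most $re^{-1/(16\eta)}$.

*Proof of Theorem 8.* Since $\Phi\le\epsilon^{-4}$, we may assume $r\le\epsilon^{-4}\le n^{0.1}$. Note also that $n\ge2000^{40}$. Change the noise in the hard instance to
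$$\xi_j=\sqrt{1-\tau^2}\,\rho_j+\tau g_j,\qquad\tau^2=\frac1{4\ln n},$$
where the $\rho_j$ are random signs and the $g_j$ are standard Gaussians, all independent. Lemma 5 applies to this noise. An entry of $a$ is negative only if $\tau g_j<-1$, so $a$ is non-negative except with probability $1/n$. Let $\Delta^+$ be the analogue of $\Delta$ for this instance. The argument for (12) gives $\mathbb E_\Pi\Delta^+(\Pi,s)>0.29$ for $1\le s\le\epsilon^2n$.

Fix $\Pi$ and apply the reweighting fact to its columns with $\eta=n^{-0.2}$. Let $D=\{j:c_j\ne1\}$, so that $|D|\le n^{0.3}$. Let $\Pi'$ be $\Pi$ with the columns in $D$ multiplied by $\tau$. We claim that
$$\Delta^+(\Pi,s)\le\Delta(\Pi',s)+0.04\qquad\text{for all }s\ge\sqrt n.\tag{14}$$

Apply the matrix Chernoff bound on the range of $M$, after normalizing $M$ to the identity. It shows that $\Sigma_S\succeq M/4$ except with probability $re^{-1/(16\eta)}$. In that case, $\lambda_j=\pi_j^\top\Sigma_S^+\pi_j\le4\eta$ for all $j\in S\setminus D$.

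Condition on such an $S$. Replace the signs $\rho_j$ with $j\in S\setminus D$ by independent standard Gaussians, one at a time, as in Lindeberg's method. The sketch $\Pi a$ contains the independent summand $\tau\sum_{j\in S}g_j\pi_j\sim N(0,\tau^2\Sigma_S)$. After whitening this summand, the $j$th replacement costs at most the distance between the scalar variables $g+x\rho$ and $g+xg'$. Here $g,g'$ are standard Gaussians, $\rho$ is a random sign, and $x^2\le\lambda_j/\tau^2$.

The first three moments of $\rho$ and $g'$ agree, and the Gaussian density $\varphi$ has $\|\varphi^{(4)}\|_1\le\sqrt{24}$. By Taylor's theorem, this distance is at most
$$\frac12\cdot\frac{(1+3)x^4}{24}\cdot\sqrt{24}\le x^4.$$
All the replacements together therefore cost at most $\sum_{j\in S\setminus D}\lambda_j^2/\tau^4\le4\eta r/\tau^4$.

Next, $\sigma_j=0$ for all $j\in D$, except with probability $|D|/s\le n^{-0.2}$. On this event, the sketch after the replacements equals
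$$\Pi'a'+\sum_{j\in S\cap D}\big(2-2\tau+\sqrt{1-\tau^2}\,\rho_j\big)\pi_j,$$
where $a'$ is the Gaussian instance with the same $S$, $\sigma$ and $X_i$. Given $S$, the last sum is independent of $(\sigma,a')$, and its law does not depend on $\theta$. So adding it cannot help to distinguish the two values of $\theta$.

For each value of $\theta$, the total error of these steps is at most
$$re^{-1/(16\eta)}+64\,n^{-0.1}\ln^2n+n^{-0.2}<0.02.$$
This proves (14).

We conclude that $\mathbb E\Delta(\Pi',s)>1/4$ for $\sqrt n\le s\le\epsilon^2n$. The matrix $\Pi'$ has $r$ rows and does not depend on $s$. Apply Lemma 7 to it with $K=t$, $s_0=\sqrt n$ and $L=\lfloor\frac14\log_2n\rfloor$. As in (13), we get $r=\Omega(\epsilon^{-2}\min\{1/\alpha,\ t\log n\})=\Omega(\Phi(n,\epsilon,\alpha))$. ∎

## 5 Additional Related Work

Pagh, Stöckel and Woodruff [18] prove overlap-dependent lower bounds for general summaries of sets. Those bounds also apply to sampling, so they do not measure the cost of linearity. Daliri et al. [11] extend coordinated sampling to matrix products, again comparing against standard linear sketches. Skimmed sketches [13] improve on AMS by first extracting large entries, which exploits skew rather than small overlap.

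Streaming $\ell_2$ sampling is closely related [2, 8, 16]. One perfect $\ell_2$ sample can be drawn in $\tilde O(\log^3n)$ bits [16], and an $\Omega(\log^3n)$ lower bound has recently been obtained (see [21] and its references). The two logarithms in (3) parallel the $\log^2n$ words used by such samplers. However, a lower bound for samplers does not imply Theorem 3, because an inner product estimator need not produce any sample. Indeed, $\Phi$ stays bounded as $n\to\infty$.

Several of our ingredients are known. Nested subsampling with heavy-entry detection is from [14], and Braverman and Ostrovsky [5] give a recursive estimator over such levels that is close in spirit to ours. Short fingerprints are used in $b$-bit MinHash [17]. Spikes in Gaussian noise are a standard source of sketching lower bounds [3, 19], and [3] also treats columns of large and small norm separately. Adding the costs of many scales to gain a logarithm appears, for example, in [6].

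## 6 Conclusion

We have determined, up to constant factors, how many linear measurements it takes to match coordinated sampling for inner product estimation. For $n\ge\epsilon^{-3}$ and overlap $\alpha\gg\epsilon^2$, linearity multiplies the sketch size by $\Theta(\min\{1/\alpha,\ \log(e/\alpha)\log n\})$.

Our constants are large, and we have not evaluated Stopped Sampling empirically. The lower bounds count real measurements of real vectors. Whether the same tradeoff holds for the bit complexity of general streaming algorithms on integer data remains open.

## Appendix A: Storing the Norm Does Not Help

Threshold Sampling stores a number that determines $\|a\|$, which is not a linear measurement. We show that this extra number does not explain its advantage.

**Proposition 9.** *If $\epsilon\le\sqrt\alpha/42000$, then Theorem 3 holds even when the estimator is also given $\|a\|$ exactly.*

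*Proof.* Suppose such a scheme has $r$ rows. We may assume $2\le r<n/4$, by adding a zero row if necessary and because $\Phi\le n$. We build a purely linear sketch for vectors $a$ of length $\lceil n/2\rceil$.

Store the original sketch of $a$ padded with zeros. Also store an independent AMS sketch with $O(r)$ rows. With probability $0.99$, it gives a number $\nu$ with $|\nu-\|a\|^2|\le c\|a\|^2/\sqrt r$, for a small constant $c\le1/2$.

The estimator draws $g\sim N(0,I_{2r})$ and considers the length $n$ vectors
$$\tilde a=\big(a,\ \sqrt{\nu/r}\,g,\ 0\big),\qquad\tilde b=(b,0,0).$$
They have the same inner product as $a$ and $b$, and their overlap is no larger. With probability $0.99$ we have $\|g\|^2\le200r$, and then $\|\tilde a\|\le21\|a\|$. The estimator computes $\Pi\tilde a$ by linearity. It then runs the original estimator, supplying $\nu+\nu\|g\|^2/r$ in place of the true squared norm $\|a\|^2+\nu\|g\|^2/r$.

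To analyze this substitution, fix the seed and $\nu$. The vector $\Pi\tilde a$ depends on $g$ only through its projection onto some $r$-dimensional subspace. Given that projection, $\|g\|^2$ is a constant plus a $\chi_r^2$ variable. The substitution shifts this variable by $r|\nu-\|a\|^2|/\nu\le2c\sqrt r$. The $\chi_r^2$ density is unimodal with maximum $O(1/\sqrt r)$. So the shift costs $O(c)$ in total variation, which is at most $0.01$ for small enough $c$.

The new sketch thus has error at most $21\epsilon\sqrt\alpha\|a\|\|b\|$ with probability at least $2/3-0.03$. The median of a constant number of copies is $(21\epsilon,\alpha)$-accurate and has $O(r)$ rows. Theorem 3 gives $r=\Omega(\Phi(\lceil n/2\rceil,21\epsilon,\alpha))=\Omega(\Phi(n,\epsilon,\alpha))$. ∎
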